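\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\err}{\mathrm{err}}

\title{The Noise Term in Agnostic Selective Classification\\ and the Disagreement Among Optimal Halfplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pointwise-competitive selective classifier may abstain, but its predictions must agree with every best hypothesis of a given class. Gelbhart and El-Yaniv showed that from $m$ examples one can learn such a classifier with rejection mass about $\theta\cdot(R^*+1/m)$, where $R^*$ is the best error in the class and $\theta$ is the disagreement coefficient. Their converse explains why $\theta$ multiplies $1/m$. It does not say whether $\theta$ must also multiply $R^*$, the term that remains when data is unlimited.

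We show that it must, already for halfplanes. For arbitrarily large $\theta$ there are finitely supported planar distributions on which every pointwise-competitive classifier rejects mass at least $(2\theta-3)R^*$, against a limiting upper bound of $2\theta R^*$. In particular, almost everything may have to be rejected although $R^*$ is arbitrarily small. The main result behind this is a sharp extremal bound: if the best halfplanes make $k$ errors on a sample, they can disagree on order $k\log k$ examples, and no more. In three dimensions the count is at least quadratic, and a rejection mass of order $\theta R^*$ is unavoidable even when $\theta$ bounds the disagreement coefficient at all radii and around all hypotheses.
\end{abstract}

\noindent\textbf{Keywords:} selective classification, pointwise-competitive, disagreement coefficient, agnostic case, active learning, linear classifiers, lower bounds

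\section{Introduction}

\textbf{Pointwise-competitive selective (PCS) classification} asks a learner to imitate the best hypotheses of a class $\cF$ exactly, and allows it to abstain where it cannot. The learner is judged by the probability of abstaining, called its \emph{rejection mass}. The noise-free problem goes back to \cite{RS88,EW10}, and its distribution-free rate is governed by the star number of $\cF$ \cite{HY15,Han16,Han24}. The agnostic problem was studied in \cite{WE15} under a Bernstein condition. Gelbhart and El-Yaniv \cite{GE} removed that condition. Their learner, ILESS, has with high probability a rejection mass of at most
\begin{equation}\label{eq:GE}
\theta_{f^*}(R_0)\cdot R_0,\qquad R_0=2R^*+\tilde O\Big(\sqrt{R^*/m}+1/m\Big).
\end{equation}
Here $f^*$ is a risk minimizer, $R^*$ is its risk, and $\theta_{f^*}$ is Hanneke's \textbf{disagreement coefficient} \cite{Han07}.

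The same paper shows that a fast rejection rate forces a polylogarithmic disagreement coefficient. That argument uses noise-free labels, or sample sizes below $1/R^*$. It therefore says nothing about the \textbf{noise term} $2R^*\theta_{f^*}(2R^*)$, which is what remains of (\ref{eq:GE}) as $m\to\infty$. For this term the lower bound in \cite{GE} is an example with two hypotheses and rejection mass $2R^*$. A factor of $\theta$ separates the two bounds.

There are reasons to hope that this factor can be dropped for natural classes. In \textbf{active learning}, which \cite{GE} relates to PCS classification, the leading term of the label complexity long carried a factor of $\theta$, and Hanneke \cite{Han25} has removed it. Moreover, the familiar hard instance for linear classifiers, namely points in convex position \cite{EW10}, is noise-free. On a finite support its difficulty disappears once every point has been seen. We will also see that the factor can indeed be dropped for rectangles containing the origin, although their star number is infinite.

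The noise term is a geometric quantity. On a finite support, the best limiting rejection mass is the mass of the points on which exact risk minimizers disagree. We are thus led to the number $\tau_\cF(k)$, the largest number of examples on which the empirical risk minimizers of a sample can disagree when they make at most $k$ errors. The noise term is $O(R^*)$ over all empirical distributions exactly when $\tau_\cF(k)=O(k)$.

The first contribution of this paper is an upper bound for halfplanes. On $n$ support points the noise term is $O(R^*\log n)$, whereas the disagreement coefficient can be as large as $n$ (Theorem~\ref{thm:upper}).

The second and main contribution is a matching construction, which gives $\tau_\cF(k)=\Theta(k\log k)$ for halfplanes (Theorem~\ref{thm:count}). It follows that the noise term of (\ref{eq:GE}) is attained in the plane up to an additive $3R^*$, so even its constant $2$ is optimal. It also follows that no nontrivial rejection bound for halfplanes depends on $R^*$ alone, even for a learner that knows the distribution (Theorem~\ref{thm:main}). The planar examples need exponentially many points. In $\reals^3$ we give examples of polynomial size whose disagreement coefficient is controlled at every radius (Theorem~\ref{thm:space}). Table~\ref{tab} collects the counts.

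\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Class $\cF$ & $\tau_\cF(k)$ & \\
\midrule
Axis-parallel rectangles in $\reals^2$ containing the origin & at most $13k$ & Proposition~\ref{prop:rect}\\
Halfplanes & $\Theta(k\log k)$ & Theorem~\ref{thm:count}\\
Halfspaces in $\reals^3$ & $\Omega(k^2)$ & Theorem~\ref{thm:space}\\
\bottomrule
\end{tabular}
\caption{Main results.}\label{tab}
\end{table}

The closest geometric work concerns linear programming with $k$ violated constraints \cite{Mat95,Cha05} and Helly theorems with tolerance \cite{MO11}, the latter building on critical hypergraphs \cite{EG61}. In fixed dimension these methods give upper bounds polynomial in $k$. We know of no earlier superlinear lower bound or near-linear upper bound for halfplanes. Our construction inserts flattened copies of one configuration into another, a device familiar from constructions of halving lines and lower envelopes \cite{ELSS73,WS88}. The three-dimensional example uses the standard simulation of orthants by halfspaces on an exponential grid (see, e.g., \cite{PT13}).

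\section{Definitions}

Let $P$ be a distribution on $\cX\times\{\pm1\}$ with marginal $P_X$. All distributions in this paper are finitely supported. The risk of $f\in\cF$ is $R(f)=P\{f(X)\ne Y\}$. We write $f^*$ for any risk minimizer in $\cF$, and $R^*=R(f^*)$. A \emph{halfspace classifier} on $\reals^d$ predicts $+1$ exactly where some affine function is nonnegative. For $d=2$ we speak of the class of halfplanes.

We use the notation of \cite{GE}. For $G\subseteq\cF$, the set $\DIS(G)$ consists of the points on which two members of $G$ differ, and $\Delta G=P_X(\DIS(G))$. Put
\[
\cV(f,\epsilon)=\{h\in\cF: R(h)\le R(f)+\epsilon\},\qquad
B(f,r)=\{h\in\cF: P_X\{h\ne f\}\le r\}.
\]
The disagreement coefficients of a hypothesis and of the class are
\[
\theta_f(r_0)=\sup_{r>r_0}\frac{\Delta B(f,r)}{r},\qquad \theta(r_0)=\sup_{f\in\cF}\theta_f(r_0).
\]
A selective classifier is \emph{pointwise-competitive} if it agrees with all risk minimizers at each point where it does not abstain.

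\begin{defi}[Tie Mass]
The \emph{tie region} of $P$ is $\DIS(\cV(f^*,0))$, and its \emph{tie mass} is $\tau(P)=\Delta\cV(f^*,0)$.
\end{defi}

A \emph{sample} is a finite multiset of labeled examples, and examples are counted with multiplicity. An \emph{ERM} is a hypothesis with the fewest errors on the sample.

\begin{defi}[Tie Number]
The \emph{tie number} $\tau_\cF(k)$ is the supremum, over samples whose ERMs make at most $k$ errors, of the number of examples on which two ERMs differ.
\end{defi}

The letter $C$ denotes absolute constants whose value may change between occurrences.

\section{ILESS and the Tie Mass}

We need one fact about ILESS. It is established in the course of proving (\ref{eq:GE}).

\begin{lemma}[{\cite[Section 4]{GE}}]\label{lem:iless}
Let $\cF$ have VC dimension $d$, and set $A=4d\ln\frac{16me}{d\delta}$ and $\epsilon_m=11A/m+6\sqrt{AR^*/m}$. With probability at least $1-\delta$ over $m$ examples, ILESS is pointwise-competitive and abstains exactly on $\DIS(G)$, for a set $G$ with
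\[
\cV(f^*,0)\subseteq G\subseteq\cV(f^*,\epsilon_m).
\]
\end{lemma}

Every pointwise-competitive classifier abstains on the whole tie region. Conversely, the risk takes finitely many values, so $\cV(f^*,\epsilon_m)=\cV(f^*,0)$ for large $m$. Hence $\tau(P)$ is exactly the best limiting rejection mass, and ILESS attains it. Two minimizers differ on mass at most $2R^*$, so
\begin{equation}\label{eq:floor}
\tau(P)\le\Delta B(f^*,2R^*)\le 2R^*\,\theta_{f^*}(2R^*)\le 2R^*\,\theta(2R^*).
\end{equation}
This is the noise term of (\ref{eq:GE}). It is easy to design a class for which the factor $\theta$ is needed.

\begin{example}
Let $P_X$ be uniform on $n\ge2$ points, all labeled $-1$, and let $\cF$ consist of the $n$ singletons. Then $R^*=1/n$ and $\tau(P)=1$.
\end{example}

The example works only because the empty set was left out of $\cF$. Once it is added, the tie mass is zero. Natural geometric classes contain such intermediate hypotheses, and this can be enough to remove $\theta$ altogether. The following proposition is proved in the appendix.

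\begin{proposition}\label{prop:rect}
For closed axis-parallel rectangles in $\reals^2$ that contain the origin, every $P$ satisfies $\tau(P)\le13R^*$.
\end{proposition}

\section{An Upper Bound for Halfplanes}

For halfplanes, intermediate hypotheses yield a similar bound with a logarithmic loss.

\begin{theorem}\label{thm:upper}
Let $\cF$ be the class of halfplanes and let $\epsilon\ge0$. If $\DIS(\cV(f^*,\epsilon))$ contains at most $n$ support points, where $n\ge1$, then
\[
\Delta\cV(f^*,\epsilon)\le 8(2+\ln n)R^*+n\epsilon .
\]
In particular, if $P_X$ has $n$ support points, then with probability at least $1-\delta$ the rejection mass of ILESS is at most $8(2+\ln n)R^*+n\epsilon_m$.
\end{theorem}

\begin{proof}
We regard hypotheses as functions on the support. Represent $f^*$ by an affine function $g^*$ that vanishes at no support point, and extend it to a basis $g^*,g_1,g_2$ of the affine functions. After a small perturbation and a rescaling, any hypothesis is represented by $hg^*-sg_1-\varsigma g_2$, where $\varsigma\in\{\pm1\}$ and this function vanishes at no support point. For fixed $\varsigma$, identify the hypothesis with the point $p=(s,h)$. It differs from $f^*$ on the set
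\[
D(p)=\Big\{x: h<s\,\frac{g_1(x)}{g^*(x)}+\varsigma\,\frac{g_2(x)}{g^*(x)}\Big\}.
\]
Thus, for each $x$, the points $p$ with $x\in D(p)$ form an open lower halfplane.

For a set $E$ of support points let $\err(E)=P\{X\in E,\ Y\ne f^*(X)\}$ and $\omega(E)=P_X(E)-2\,\err(E)$. A hypothesis that differs from $f^*$ exactly on $E$ has risk $R^*+\omega(E)$. For every $p$, the set $D(p)$ arises from a hypothesis, as one sees by increasing $h$ slightly. Hence $\omega(D(p))\ge0$ for all $p$.

Choose a minimal family in $\cV(f^*,\epsilon)$ whose sets $D$ cover the support points of $\DIS(\cV(f^*,\epsilon))$. Each member has a \emph{private} point, which no other member covers. So the family has at most $n$ members. Let $p_1,\dots,p_q$ be those with a given $\varsigma$, sorted by abscissa. Because of the private points, the abscissae are distinct, and $p_j$ lies strictly below the segment $p_ip_l$ whenever $i<j<l$. Consequently, for each $x$, the set $I_x=\{j:x\in D(p_j)\}$ is an interval.

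Suppose $q\ge3$. For $1<j<q$, let $p_j'$ be the point of the segment $p_{j-1}p_{j+1}$ directly above $p_j$. Then $D(p_j')\subseteq D(p_j)$. Put $E_j=D(p_j)\setminus D(p_j')$. This set contains every point covered by $p_j$ and by neither of its neighbors. Moreover,
\[
P_X(E_j)=\omega(D(p_j))-\omega(D(p_j'))+2\,\err(E_j)\le\epsilon+2\,\err(E_j).
\]
If $x\in E_j$, then $j$ is an endpoint of $I_x$. Therefore $\sum_j\err(E_j)\le2R^*$, and some $p_j$ can be deleted while uncovering mass at most $\epsilon+4R^*/(q-2)$.

The remaining members still have private points, so we may repeat until two are left. Each of those covers mass at most $\epsilon+2R^*$. In total, $p_1,\dots,p_q$ cover mass at most
\[
q\epsilon+4R^*\Big(1+\sum_{1\le i\le q-2}\frac1i\Big)\le q\epsilon+4(2+\ln n)R^* .
\]
This also holds for $q\le2$. Adding the bounds for the two values of $\varsigma$ proves the first claim. The second follows from Lemma~\ref{lem:iless}.
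\end{proof}

\section{Blocks}\label{sec:blocks}

We now show that the logarithm is necessary. We work in the dual plane, with coordinates $(x,y)$. There a classifier is a point, and an example is the halfplane of classifiers that err on it. We want every point to be covered at least $k$ times, while many more than $k$ halfplanes contain a point that is covered exactly $k$ times.

A \emph{system} is a finite family of open halfplanes with positive weights. A halfplane is \emph{left}, \emph{right}, \emph{lower} or \emph{upper} if it has the form $\{x<t\}$, $\{x>t\}$, $\{y<\ell(x)\}$ or $\{y>\ell(x)\}$, respectively. The \emph{lines} of a system are the boundaries of its halfplanes. The \emph{depth} of a point is the total weight of the halfplanes containing it. Its \emph{excess} is
\[
e(p)=\text{depth}(p)-(\text{total left weight})-(\text{total upper weight}).
\]
Excess is additive when systems are combined. A lower or upper halfplane contributes zero to the excess at points strictly above its line.

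For a convex piecewise linear function $b$ on $[x_0,x_1]$, its \emph{region} is $K=\{x_0\le x\le x_1,\ y\ge b(x)\}$. The maximal segments of the graph of $b$ are the \emph{sides} of $K$.

\begin{defi}[Block]
A \emph{$(\beta,\rho,N)$-block} consists of a region $K$ with at most $N$ sides and a system whose weights are multiples of $1/N$, subject to four conditions.
\begin{enumerate}
\item[(B1)] The total left, right, lower and upper weights are $1,1,\beta,\rho$. All vertical lines have abscissae in $(x_0,x_1)$.
\item[(B2)] Every non-vertical line meets $K$ and passes strictly below both endpoints of the graph of $b$.
\item[(B3)] The excess is nonnegative on $K$.
\item[(B4)] Every lower halfplane contains a \emph{witness}: an interior point of $K$ that lies on no line and has excess zero.
\end{enumerate}
\end{defi}

The depth of a witness is $1+\rho$, so our aim is to make $\beta/(1+\rho)$ large. The starting point is the $(0,0,1)$-block given by $b=0$ on $[0,1]$ and the halfplanes $\{x<2/3\}$ and $\{x>1/3\}$. Because the halfplanes are open, lower bounds on depth survive small perturbations.

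\begin{lemma}\label{lem:stable}
Let $D$ be compact, let $g_i$ be finitely many affine functions, and let $w_i>0$. If $\sum_iw_i\ind\{g_i>0\}\ge c$ on $D$, then the same holds when the $g_i$ are replaced by sufficiently close affine functions.
\end{lemma}

\begin{proof}
The sets $\{p:\sum_iw_i\ind\{g_i(p)>\gamma\}\ge c\}$ are open, increase as $\gamma\downarrow0$, and cover $D$. One of them contains $D$. For that $\gamma$, any perturbation smaller than $\gamma$ on $D$ is harmless.
\end{proof}

The lower halfplanes will come from chords. A \emph{chord} of $K$ joins relative interior points of two different sides, and these two points are its \emph{ports}. If the ports have abscissae $a<a'$, the \emph{shadow} of the chord is the closed set $T$ of points with $a\le x\le a'$ that lie on or above it. A shadow meets the graph of $b$ only at its ports. A chord of weight $w$ carries three halfplanes of weight $w$: the one below its line, $\{x<a\}$, and $\{x>a'\}$. On $K$, their combined excess is $-w\ind_T$.

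We must pay for two things, the deficit on the shadow and the left halfplane. The next lemma handles the first cost: chords of total weight $L$ can have their shadows covered by a system of constant weight. Lemma~\ref{lem:step} then handles the second.

\begin{lemma}\label{lem:frame}
For every integer $L\ge4$ there are a region $K$ over $[-3,3]$ with $2^{L-1}+3$ sides, fewer than $L2^L$ chords with distinct ports and total weight $L$, and a further system, called the cover, with the following properties.
\begin{enumerate}
\item[(F1)] The total left, right, lower and upper weights of the cover are $4,4,0,6$. All chord and cover weights are multiples of $1/(L2^L)$. All vertical lines have abscissae in $(-3,3)$, and all other lines satisfy (B2).
\item[(F2)] The chords and the cover together have nonnegative excess at every point of $K$ other than the ports.
\item[(F3)] Let $z$ be a port of a chord of weight $w$, lying on a side $S$. Some closed disc around $z$ meets no lines except the line of $S$ and the two lines of that chord through $z$. On this disc, the excess of the cover is a constant $W\ge w$ strictly above the line of $S$, and zero elsewhere.
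\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The chords.} Begin with $b(x)=\max\{|x|/2,\ 10|x|-19/2\}$. We build a binary tree of \emph{nodes}, whose root is the vertex at the origin. At stage $j=0,\dots,L-1$, there are $2^j$ nodes of level $j$, each a vertex of the current graph. Each receives $L$ chords of weight
\[
w_j=2^{-j}/L .
\]
If $j<L-1$, each of these nodes is then cut off by a short new side, whose two endpoints are its children. The total weight of the chords is $L$. All these operations take place in $|x|<1$, where the slopes remain in $[-1/2,1/2]$.

For a node $v=(x_v,y_v)$ let $C_v=\{y-y_v\ge2|x-x_v|\}$. The first chord of $v$ joins the two sides that meet at $v$. We take these first chords so short that, within one level, their $x$-ranges are disjoint and contain no earlier port. The other chords of $v$ are the images of the first under homotheties with center $v$ and ratios $\lambda,\dots,\lambda^{L-1}$.

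Let $T$ be the shadow of a chord of $v$. The set $T\setminus C_v$ is bounded and has positive distance from $v$, and the homotheties preserve $C_v$. So for small $\lambda$:
\begin{enumerate}
\item[(a)] the $L$ sets $T\setminus C_v$ belonging to $v$ are pairwise disjoint.
\end{enumerate}
The projection of $T\setminus C_v$ to the $x$-axis misses a neighborhood of $x_v$. On $T\cap C_v$, the quantity $y-y_v-|x-x_v|\ge(y-y_v)/2$ is bounded below by a positive constant. Hence, by making all subsequent cuts small enough, we ensure the following in the final region:
\begin{enumerate}
\item[(b)] the chords of $v$ are still chords, and each point of $T\setminus C_v$ lies on or directly above what remains of the two sides that met at $v$, which we call the \emph{sides of $v$};
\item[(c)] $T\cap C_v\subseteq\{y-y_g>|x-x_g|\}$ for every leaf $g$ in the subtree rooted at $v$.
\end{enumerate}

\emph{The cover.} Fix a small $\gamma>0$. For each node $v$ of level $j$ and each of its two sides $S$, with $x$-range $[t,t']$, add a \emph{strip} of weight $w_j$. It consists of three halfplanes of this weight: $\{x>t-\gamma\}$, $\{x<t'+\gamma\}$, and the halfplane above the line of $S$. On $K$, its excess is $w_j$ at the points of $\{t-\gamma<x<t'+\gamma\}\setminus S$, and zero elsewhere. The strips have total weight $2\sum_j2^jw_j=2$.

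For each leaf $g$, add a \emph{cone} of weight $2^{2-L}$. It consists of four halfplanes of this weight: $\{x>-2\}$, $\{x<2\}$, and $\{y>y_g-\gamma\pm(x-x_g)\}$. The region $K$ has a supporting line at $g$ with slope in $[-1/2,1/2]$, so every point of $K$ lies in at least one of the two upper halfplanes. The points of $K$ with $|x|\ge2$ lie in both. Thus, on $K$, the excess of the cone is $2^{2-L}$ on $\{|x|<2,\ y>y_g-\gamma+|x-x_g|\}$, and zero elsewhere. The cones also have total weight $2$.

For small $\gamma$, property (F1) follows from the construction. For small $\gamma$, the closed range $[t-\gamma,t'+\gamma]$ of a strip contains the ports of its own side only. Also, every port lies strictly below one sloped line of each cone and strictly above the other, because the slopes of $b$ in $|x|<1$ are at most $1/2$ in absolute value. This gives (F3).

\emph{The excess.} Let $p\in K$ not be a port. Call a node \emph{active} if $p$ lies in the shadow of one of its chords. Each level has at most one active node.

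Suppose $v$ is active, has level $j$, and $p\notin C_v$. By (a), the chords of $v$ contribute $-w_j$ at $p$. By (b), one of the two strips of $v$ contributes $+w_j$. Here we use that $p$ lies in a shadow and is not a port, so it is on no side.

It remains to consider the active nodes $v$ with $p\in C_v$. If there are any, let $u$ be the one of least level $j$. Their chords cause a total deficit of at most $\sum_{i\ge j}Lw_i\le2^{1-j}$. By (c), the cones of the $2^{L-1-j}$ leaves under $u$ contribute $2^{L-1-j}\cdot2^{2-L}=2^{1-j}$. This proves (F2).
\end{proof}

The chords still bring left weight $L$, as much as their lower weight. The remedy is to use the same lines twice. If we stretch a very thin neighborhood of a side, every line crossing that side looks vertical. The two lines through a port can therefore act as the vertical lines of a flattened block. Each chord has two ports, so the inserted lower weight nearly doubles at no further cost in left weight.

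\begin{lemma}\label{lem:step}
If a $(\beta,\rho,N)$-block exists and $L\ge4$ is an integer, then a $(\beta',\rho',N')$-block exists with
\[
\beta'=\frac{L(1+2\beta)}{L+4},\qquad \rho'=\frac{2L\rho+6}{L+4},\qquad N'=L(L+4)2^LN .
\]
\end{lemma}

\begin{proof}
Let $\cB$ be the given block, with function $b_\cB$ and excess $e_\cB$. Write its vertical halfplanes as $N$ left and $N$ right halfplanes of weight $1/N$ each. Let $e^{\rm v}_\cB(t)$ be their excess at abscissa $t$. Take the region $K$, the chords, the cover and the discs of Lemma~\ref{lem:frame}.

\emph{Step 1: spreading the lines.} Around each port $z$ choose a short closed segment $\sigma_z$ of its side, well inside its disc. Identify $\sigma_z$ with the base interval of $\cB$ by the increasing affine map. Split each of the three halfplanes of a chord of weight $w$ into $N$ copies of weight $w/N$. If $z$ is the left port and $z'$ is the right port, move the copies as follows.
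\begin{itemize}
\item The $i$th left copy stays vertical. Its line crosses $\sigma_z$ at the position of the $i$th left line of $\cB$.
\item The $i$th right copy stays vertical. Its line crosses $\sigma_{z'}$ at the position of the $i$th right line of $\cB$.
\item The line of the $i$th lower copy crosses $\sigma_z$ at the position of the $i$th right line of $\cB$, and crosses $\sigma_{z'}$ at the position of the $i$th left line of $\cB$.
\end{itemize}
The orientations match: the halfplane below a chord contains the part of the side to the right of $z$, and the part of the side to the left of $z'$.

Let $e_1$ be the excess of the resulting system, including the cover. If the segments are short enough, the other chords still contribute zero on the disc of $z$, and the chord of $z$ contributes at least $-w$. By (F3), on this disc, with $S$ the side of $z$,
\begin{equation}\label{eq:port}
e_1\ge0\ \text{ strictly above }S,\qquad e_1=0\ \text{ on }S\setminus\sigma_z,\qquad e_1=w\,e^{\rm v}_\cB(t)\ \text{ at position $t$ of }\sigma_z .
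\end{equation}
On $K$ minus the open discs, $e_1\ge0$ by (F2) and Lemma~\ref{lem:stable}, again for short enough segments. The lemma applies because the excess does not depend on $y$ above a fixed height, so only a compact part of $K$ matters. We fix such segments. Then $e_1\ge0$ on $K\setminus\bigcup_z\sigma_z$.

\emph{Step 2: inserting copies of $\cB$.} Let $S$ be a side that has ports, with line $y=\ell_S(x)$ and $x$-range $I_S$. Choose a convex piecewise linear function $\psi_S$ on $I_S$ that is zero at the endpoints, is negative inside, and over each $\sigma_z\subset S$ has the form
\[
\psi_S=\alpha_z(t)+\kappa\,b_\cB(t),\qquad \alpha_z\text{ affine},\quad\kappa>0 .
\]
To obtain it, interpolate a strictly convex function linearly between the endpoints of $I_S$ and of the $\sigma_z$. Then, over each $\sigma_z$, add a small multiple of the difference between $b_\cB$ and its linear interpolant.

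For a small $\eta>0$, introduce coordinates $(x,h)$ by $y=\ell_S(x)+\eta h$. Attach to $K$ the \emph{sliver}
\[
\{x\in I_S,\ \psi_S(x)\le h\le0\}.
\]
Do this for every side that has ports. For small $\eta$, the enlarged set $K'$ is again the region of a convex function. For each port $z$, add the images of the lower and upper halfplanes of $\cB$ under the map that sends $(t,y)$ to the point over position $t$ of $\sigma_z$ with $h=\alpha_z(t)+\kappa y$. Multiply their weights by the weight $w$ of the chord of $z$. This map carries the region of $\cB$ onto the part of $K'$ in the $x$-range of $\sigma_z$.

By (B2), a line inserted at $z$ meets $K'$ in the $x$-range of $\sigma_z$, and passes strictly below $K'$ at both ends of this range. By convexity, it is strictly below $K'$ at all abscissae outside the range. Within the range it is strictly below $S$. Hence it satisfies (B2) for $K'$. It also follows that the halfplanes inserted at $z$ contribute zero excess on $K'$, except possibly in the part of the sliver under $\sigma_z$. In particular, the total excess is nonnegative on $K\setminus\bigcup_z\sigma_z$.

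\emph{Step 3: the slivers.} Fix $S$, work in the coordinates $(x,h)$, and let $\eta\to0$. The sliver is a fixed compact set, and the halfplanes inserted along $S$ are fixed. Those inserted along other sides contribute zero. A halfplane $\{g>0\}$ from Step~1 is defined by the function $g(x,\ell_S(x)+\eta h)$, which converges to $g(x,\ell_S(x))$.

The excess of the limiting family at $(x,h)$ is therefore $e_1(x,\ell_S(x))$ plus the excess of the inserted halfplanes. On or under $\sigma_z$, by (\ref{eq:port}), this is exactly $w\,e_\cB$ at the corresponding point of $\cB$, which is nonnegative. Elsewhere in the sliver it is $e_1(x,\ell_S(x))\ge0$. By Lemma~\ref{lem:stable}, the excess is nonnegative on all slivers for small $\eta$. The slivers contain the segments $\sigma_z$, so (B3) holds on $K'$.

\emph{Step 4: witnesses.} A lower halfplane inserted at $z$ contains the image of a witness of $\cB$. This image is an interior point of the sliver. For the lower copies of a chord, take a point of $S\setminus\sigma_z$ in the disc of a port $z$, on the side of $\sigma_z$ that these copies contain. Then take an interior point of the sliver directly below it.

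At each of these points the limiting excess is zero. The upper halfplanes bounded by $\ell_S$ miss the point for every $\eta$. All other halfplanes from Step~1 have defining functions with nonzero limits there, and the point is on no inserted line. For small $\eta$, these points are thus witnesses in the required halfplanes, and (B4) holds.

\emph{Step 5: counting.} The total left, right, lower and upper weights are now
\[
L+4,\qquad L+4,\qquad L+2L\beta,\qquad 6+2L\rho .
\]
Divide all weights by $L+4$. They become multiples of $1/N'$, and (B1) holds. There are fewer than $2L2^L$ ports, so $K'$ has at most $2^{L-1}+3+2L2^L(N+1)\le N'$ sides.
\end{proof}

Iterating with a fixed $L$ would make $N$ slightly too large for a sharp bound. We let $L$ decrease from one step to the next.

\begin{lemma}\label{lem:iterate}
For every $\Lambda\ge1$ there is a $(\beta,\rho,N)$-block with $\beta\ge\Lambda(1+\rho)$ and $\beta,\rho,N\le e^{C\Lambda}$.
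\end{lemma}

\begin{proof}
Let $J$ be the least integer with $(3/2)^J\ge7\Lambda$. Start from the $(0,0,1)$-block, and apply Lemma~\ref{lem:step} with $L_j=\lceil24(3/2)^{J-j}\rceil$ for $j=1,\dots,J$. Let $(\beta_j,\rho_j,N_j)$ be the resulting parameters.

Since $\sum_j4/L_j\le1/2$, we have $\prod_jL_j/(L_j+4)\ge1/2$, and hence $\beta_j\ge2^{j-2}$. The recursion gives $\rho_j/\beta_j\le\rho_{j-1}/\beta_{j-1}+6/(L_j\beta_j)$, where the first term is absent for $j=1$. Therefore
\[
\frac{1+\rho_J}{\beta_J}\le2^{2-J}+\sum_{j=1}^J\frac{6}{L_j\beta_j}
\le4\Big(\frac23\Big)^J+\Big(\frac23\Big)^J\sum_{j\ge1}\Big(\frac34\Big)^j
=7\Big(\frac23\Big)^J\le\frac1\Lambda .
\]
Finally, $\beta_J,\rho_J<2^J$ and $\ln N_J\le C\sum_jL_j\le C\Lambda$.
\end{proof}

\section{From Blocks to Selective Classification}

Throughout this section, $\cF$ is the class of halfplanes. We first turn a block into a sample.

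\begin{lemma}\label{lem:sample}
For every $\Lambda\ge1$ there is a sample on at most $e^{C\Lambda}$ points of $\reals^2$, containing a distinguished example $z_0$, with the following properties. Its ERMs make $k_0$ errors, where $1\le k_0\le e^{C\Lambda}$. At least $\Lambda k_0$ of its examples are each misclassified by some ERM that is correct on $z_0$.
\end{lemma}

\begin{proof}
Take the block of Lemma~\ref{lem:iterate}, multiply its weights by $N$, and put $k_0=N(1+\rho)$. Choose a witness for each lower halfplane. Truncate $K$ at a large height, obtaining a compact convex polygon $D$ with these witnesses in its interior. For each edge of $D$, add the open halfplane outside that edge, with weight $k_0$. Now every point of the plane has depth at least $k_0$, and the witnesses have depth exactly $k_0$. The halfplanes containing a witness have total weight at least $N\beta\ge\Lambda k_0$. Rotate the plane so that no line is vertical.

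To a point $p=(x,y)$ associate the classifier $f_p$ that predicts $+1$ at $(u_1,u_2)$ exactly when $u_1x+u_2\ge y$. Replace each halfplane $\{y<u_1x+u_2\}$ by the example $((u_1,u_2),-1)$, and each halfplane $\{y>u_1x+u_2\}$ by $((u_1,u_2),+1)$. Use the weights as multiplicities. If $p$ lies on no line, the number of errors of $f_p$ is the depth of $p$. Any other $p$ can be moved off the lines by lowering it slightly, without changing the predictions of $f_p$ on the sample. So every $f_p$ makes at least $k_0$ errors.

Finally, add $k_0$ copies each of $z_0=((0,M),+1)$ and $((0,-M),-1)$, where $M>|y|$ for all $(x,y)\in D$. The witnesses classify both correctly. Any halfplane classifier that is correct on both has a positive coefficient of $u_2$, and so is some $f_p$. Hence the minimum number of errors over $\cF$ is $k_0$, and the witnesses attain it.
\end{proof}

\begin{theorem}\label{thm:count}
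For halfplanes, $\tau_\cF(k)=\Theta(k\log k)$.
\end{theorem}

\begin{proof}
Suppose the ERMs of a sample make at most $k$ errors and disagree on $t\ge1$ examples. Theorem~\ref{thm:upper}, applied to the empirical distribution with $\epsilon=0$, gives $t\le8k(2+\ln t)$. Hence $t=O(k\log k)$.

For large $k$, apply Lemma~\ref{lem:sample} with $\Lambda=(\ln k)/C$, so that $k_0\le k$. A fixed ERM is correct on all but $k_0$ examples, so the ERMs disagree on at least $(\Lambda-1)k_0$ examples. Repeat every example $\lfloor k/k_0\rfloor$ times. The ERMs then make at most $k$ errors and disagree on at least $(\Lambda-1)k/2$ examples.
\end{proof}

To compare with (\ref{eq:floor}), we discard the examples that play no part in the ties. This is the usual passage to a critical subfamily \cite{EG61}.

\begin{theorem}\label{thm:main}
Let $\cF$ be the class of halfplanes and let $\Lambda\ge1$.
\begin{enumerate}
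\item[(i)] There is a distribution on at most $e^{C\Lambda}$ points with $R^*\le1/\Lambda$, on which every pointwise-competitive classifier has rejection mass at least $1-3R^*$.
\item[(ii)] There are distributions on at most $e^{C\Lambda}$ points, with $R^*>0$ arbitrarily small and $\theta_{f^*}(2R^*)\ge\Lambda$, on which every pointwise-competitive classifier has rejection mass at least
\[
\big(2\,\theta(2R^*)-3\big)R^* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sample} with $2\Lambda+1$ in place of $\Lambda$. Give $z_0$ an arbitrary multiplicity $H>k_0$. The minimum number of errors is still $k_0$, and every ERM is now correct on $z_0$.

As long as some example other than $z_0$ is misclassified by no ERM, delete one copy of it. Such a deletion leaves the ERMs with $k_0$ errors. Every other hypothesis had at least $k_0+1$ errors and loses at most one. So the minimum stays $k_0$, and every ERM remains an ERM. At the end, $n\ge(2\Lambda+1)k_0$ examples other than $z_0$ are left, and each is misclassified by some ERM.

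Let $P$ be the empirical distribution of the final sample. Then
\[
R^*=\frac{k_0}{n+H},\qquad \tau(P)\ge\frac{n-k_0}{n+H}\ge2\Lambda R^* .
\]
For $H=k_0+1$ we get $1-\tau(P)\le(2k_0+1)/(n+H)\le3R^*$, which proves (i).

For (ii), let $H$ be as large as we wish. By (\ref{eq:floor}), $\theta_{f^*}(2R^*)\ge\Lambda$. The point of $z_0$ can belong to $\DIS(B(f,r))$ only if its mass is at most $r$. Thus $\Delta B(f,r)\le r+n/(n+H)$ for all $f$ and $r$, and $\theta(2R^*)\le1+n/(2k_0)$. It follows that
\[
2R^*\theta(2R^*)\le\frac{n+2k_0}{n+H}\le\tau(P)+3R^* .\qedhere
\]
\end{proof}

By Theorem~\ref{thm:upper}, the exponential support size in Theorem~\ref{thm:main} is necessary. Part (i) also applies to disagreement-based active learners that keep all risk minimizers as candidates, such as Active-ILESS \cite{GE}. Such a learner requests each label with probability at least $1-3R^*$, however long it runs.

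\begin{remark}
At any given sample size, these bounds do not rely on the ties being exact. Suppose a learner is pointwise-competitive with probability $1-\delta$ on every distribution. Let $P'$ be within total variation distance $\gamma/m$ of $P$. When trained on $m$ examples from $P'$, the learner still rejects the whole tie region of $P$ with probability at least $1-\delta-\gamma$, even if $P'$ has no ties.
\end{remark}

\section{From the Plane to Three Dimensions}

Theorem~\ref{thm:main} controls the disagreement coefficient at radii above $2R^*$, which are the radii that enter (\ref{eq:GE}). The equivalence in \cite{GE} involves a bound at all radii, and one might hope that this stronger assumption gives a smaller noise term. In $\reals^3$ it does not.

\begin{theorem}\label{thm:space}
Let $\cF$ be the class of halfspaces in $\reals^3$, and let $s\ge1$ be an integer. Then $\tau_\cF(2s+1)\ge\binom{s+2}2$. Moreover, there are distributions on $O(s^2)$ points, with $R^*>0$ arbitrarily small, such that
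\[
\theta(0)\le30s\qquad\text{and}\qquad\tau(P)\ge sR^*/4 .
\]
\end{theorem}

\begin{proof}
Let $t_0=0$ and $t_p=4^p$ for $p\ge1$. The sample has three parts:
\begin{itemize}
\item $H>2s+1$ positive examples at the origin;
\item one positive example at each of the positions $t_1,\dots,t_s$ on each coordinate axis;
\item one negative example at $\frac13(t_i,t_j,t_l)$ for each triple of nonnegative integers with $i+j+l=s$.
\end{itemize}

Consider a halfspace that contains the origin. On the three axes it contains the first $a$, $b$ and $c$ positive examples, for some $a,b,c\in\{0,\dots,s\}$. By convexity, it contains the negative example $(i,j,l)$ whenever $i\le a$, $j\le b$ and $l\le c$.

The number of these triples is at least $a+b+c-s+1$. This is trivial if $a+b+c<s$. Otherwise, say $a\ge1$. Since $0\le s-a\le b+c$, some such triple has $i=a$, and induction on $a+b+c$ applies to $(a-1,b,c)$. The halfspace therefore makes at least
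\[
(3s-a-b-c)+(a+b+c-s+1)=2s+1
\]
errors. A halfspace that misses the origin makes more.

For $i+j+l=s$, the halfspace $\{u:4^{-i}u_1+4^{-j}u_2+4^{-l}u_3\le1\}$ contains the origin, exactly $s$ of the axis examples, and the negative example $(i,j,l)$. Any other triple has a larger entry in some coordinate, which contributes at least $4/3$ to the sum. So this halfspace makes exactly $2s+1$ errors. Hence the ERMs disagree on all $\binom{s+2}2\ge s(2s+1)/4$ negative examples.

Let $P$ be the empirical distribution. Increasing $H$ makes $R^*$ arbitrarily small. The bound on $\theta(0)$ is Lemma~\ref{lem:theta} in the appendix.
\end{proof}

\section{Concluding Remarks}

We studied the part of the rejection bound of \cite{GE} that does not vanish with the sample size. For halfplanes, it cannot be improved as a function of $R^*$ and $\theta(2R^*)$, apart from an additive $3R^*$. As a function of the support size $n$, the optimal coefficient of $R^*$ is of order $\log n$. The factor $\theta$ that was removed from the leading term of agnostic active learning \cite{Han25} is thus unavoidable in pointwise-competitive classification with linear separators.

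Several questions remain. We have not determined the order of $\tau_\cF(k)$ for halfspaces in dimension three or more. In the plane, we have not determined the best coefficient of $R^*$ in terms of $\theta(0)$. Since $\theta(0)$ is at most the support size, our results place it between orders $\log\theta(0)$ and $\theta(0)$. It would also be interesting to characterize the classes with $\tau_\cF(k)=O(k)$. The star number does not do so, since it is infinite both for halfplanes and for rectangles containing the origin.

\appendix
\section{}

\begin{proof}[Proof of Proposition~\ref{prop:rect}]
Fix an optimal rectangle $Q^*$. The examples it misclassifies have mass $R^*$. Any other example in the tie region is either positive, inside $Q^*$, and missed by an optimal rectangle, or negative, outside $Q^*$, and covered by an optimal rectangle.

A missed positive example lies beyond one of the four sides of some optimal rectangle. For each of the four directions, the sets of examples lying beyond the corresponding side are nested. So one optimal rectangle misses all of them. The total mass of this kind is at most $4R^*$.

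Let $y^*$ be the height of the top of $Q^*$. The complement of $Q^*$ is covered by $\{y>y^*,\ x\ge0\}$ and seven analogous sets. Take a minimal family of optimal rectangles $Q_1,\dots,Q_q$ that covers all the relevant negative examples in this first set. Order them by their tops, $y_1>\dots>y_q>y_{q+1}:=y^*$. By minimality, their right sides increase. Hence the relevant negative examples with $y_{j+1}<y\le y_j$ all lie in $Q_j$.

Lowering the top of $Q_j$ to $y_{j+1}$ cannot reduce its risk. So the mass of these negative examples is at most the positive mass in the same horizontal slab. Summing over $j$ gives at most the positive mass above $y^*$, which is at most $R^*$. Altogether $\tau(P)\le(1+4+8)R^*$.
\end{proof}

\begin{lemma}\label{lem:theta}
The distribution in the proof of Theorem~\ref{thm:space} satisfies $\theta(0)\le30s$.
\end{lemma}

\begin{proof}
We measure mass in numbers of examples. It suffices to show that $\DIS(B(f,r))$ contains at most $30sr$ examples for every halfspace $f$ and every integer $r\ge1$. The origin contributes only if $H\le r$. There are $3s$ axis examples, and $3s$ negative examples with a zero index.

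Partition the other negative examples into fewer than $2s$ \emph{chains} according to the value of $j-l$. Consecutive triples of a chain differ by $(2,-1,-1)$. Along a chain, an affine function has the form
\[
g(t)=A\,16^t+B\,4^{-t}+c .
\]
This function has at most two monotone pieces, so $f$ changes its label at most twice on a chain. Call an example \emph{regular} if its chain continues for $r$ steps in both directions with the same $f$-label. Each chain has at most $6r$ other examples, for a total of at most $12sr$.

Suppose $h\in B(f,r)$ differs from $f$ at a regular example $(i,j,l)$, placed at $t=0$. Then $h$ agrees with $f$ at some $t_+\in[1,r]$ and some $t_-\in[-r,-1]$. Let $g$ be the affine function of $h$, multiplied by $-1$ if necessary, so that $g(0)\ge0\ge g(t_\pm)$ and $g(0)>g(t_\pm)$. Along the chain $g$ is neither monotone nor convex, so $A,B<0$. The inequalities at $0$ and $t_+$ give
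\[
|A|+|B|\le c\le|A|16^r+|B|/4,\qquad\text{and hence}\qquad |A|\le c\le\tfrac43|A|16^r .
\]

At the $p$th example of the first axis, the same affine function equals $c-3|A|4^{p-i}$. This is positive for $p<i$ and negative for $p\ge i+2r$. Suppose $r+1<i\le s-3r$. Then $f$ agrees with $h$ at some $p\in[i-r-1,i-1]$ and at some $p\in[i+2r,i+3r]$. So the unique label change of $f$ on this axis occurs between $i-r-1$ and $i+3r$, which leaves at most $4r+1$ values of $i$.

Including the $4r+1$ excluded values, at most $10r$ values of $i$ are possible. Each corresponds to at most $s$ examples. In total, $\DIS(B(f,r))$ contains at most $r+6s+12sr+10sr\le30sr$ examples.
\end{proof}

\end{document}
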